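# Additive Neurons Store More Than Two Patterns per Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive neural networks save energy by replacing each product $xw$ with $\operatorname{sign}(xw)(|x|+|w|)$. We ask how much memory a neuron gives up in this exchange, and find that it gains. A classical neuron with $d$ weights, quantized or not, stores at most $(2+o(1))d$ randomly labelled patterns. For independent, identically distributed inputs with finite fourth moment, we prove that the additive neuron stores $(2+\Theta(\vartheta^3))d$ patterns, where $\vartheta>0$ is the angle between an input and its sign. The implied constants are absolute, and a training rule made of two convex programs attains the lower bound. We also show that the VC dimension of the additive neuron is $2d-O(\log d)$, asymptotically twice the classical value.

## 1. Introduction

Multiplications account for much of the arithmetic energy used by a neural network. One remedy is to restrict the weights to signs or powers of two. Afrasiyabi, Yildiz, Nasir, Yarman Vural and Cetin [1] studied another. Their *additive neural network* keeps real weights and replaces the inner product by the *ef-operator*, which needs only additions and sign changes. They proved universal approximation and measured a small loss of accuracy on MNIST.

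Universal approximation does not compare two neurons of the same size. The standard measure for that is the storage capacity, the number of randomly labelled patterns per weight that a neuron can classify without error. Cover [3] showed that it is 2 for the classical neuron. Restricting the weights cannot raise it.

In this paper, we show that changing the product does raise it, with no new parameter and no hidden unit. The ef-operator uses each weight twice: its value is paired with the sign of the input, and its sign with the value of the input. The output therefore jumps between the *hyperoctants* of weight space, on which the signs of the weights are constant. In [1] these jumps appear as a difficulty for training. We show that a suitable choice of hyperoctant takes the neuron past Cover's bound, and we determine the gain up to a constant factor.

Section 2 reviews earlier work. Section 3 rewrites the ef-operator and collects the tools. Section 4 gives the training rule and proves both capacity bounds. Section 5 treats examples and the VC dimension, and Section 6 concludes.

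## 2. Related Work

The operator of [1] goes back to work of Tuna, Onaran and Cetin on image descriptors [2]. We know of no earlier analysis of its storage capacity.

Gardner [4] extended Cover's result to positive margins. Her formula was proved by Shcherbina and Tirozzi [5], and by Stojnic [6], whose use of Gordon's inequality we follow. For binary weights, the capacity $0.833\ldots$ predicted by Krauth and Mézard [7] was established through [8, 9, 10]. Free energy formulas for Ising and spherical perceptrons appeared recently [11]; see also [12]. All these neurons use the ordinary inner product, so at zero margin their capacities are at most 2.

Song and Benna [13] found numerically that parallel nonlinear synapses exceed the classical capacity, and Lauditi et al. [14] studied dendritic nonlinearities by methods of statistical physics. These models have several parameters per input or a hidden layer.

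Li, Schramm and Zhou [15] train a binary perceptron by a linear program followed by rounding. They note that Gaussian comparison cannot simply be used again after the first stage. We overcome the same obstacle with the sign symmetry familiar from random linear programming [16], which gives a conditional Gaussian law in the spirit of Bolthausen [17]. Reserving a few weights for a final repair comes from Kim and Roche [18] and Ding and Sun [8].

For non-Gaussian data we use Chatterjee's form of the Lindeberg method [19], and we separate large and small coordinates as Oymak and Tropp do [20]. Proving universality through first-order algorithms follows Dudeja, Sen and Lu [21] and Han [22]. Our two features of an input are dependent, so we prove the version that we need.

## 3. The ef-operator as a Pair of Features

With $\operatorname{sign}(0)=0$, the ef-operator is

$$x\diamond w=\sum_{i=1}^d\big(\operatorname{sign}(x_i)\,w_i+x_i\operatorname{sign}(w_i)\big).\tag{1}$$

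The additive neuron *stores* patterns $x^1,\dots,x^n$ with labels $y_\mu=\pm1$ if some $w\in\mathbb R^d$ and $b\in\mathbb R$ satisfy $y_\mu(x^\mu\diamond w+b)>0$ for all $\mu$. The scaling coefficient of [1] is redundant here, since $x\diamond(-w)=-x\diamond w$.

Let the entries $x_i^\mu$ be independent copies of a variable $X$, and let the labels be independent fair signs. We assume that $\mathbb EX^4<\infty$ and that $S=\operatorname{sign}X$ is not constant. The correlation of $X$ and $S$ is then positive, and we define $\vartheta\in[0,\pi/2)$ and $v$ by

$$\cos\vartheta=\operatorname{Corr}(X,S),\qquad v=\tan\vartheta .$$

If $\vartheta=0$, then $X$ is an affine function of $S$. The neuron is then a classical neuron on the signs, and Cover's bound applies. From now on $\vartheta>0$.

Let $\sigma_S,\sigma_X$ be the standard deviations. Define $\phi=(\phi_1,\phi_2)$ by

$$\frac{S-\mathbb ES}{\sigma_S}=\phi_1(X),\qquad \frac{X-\mathbb EX}{\sigma_X}=\phi_1(X)\cos\vartheta+\phi_2(X)\sin\vartheta .$$

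Then $\phi(X)$ has mean zero and identity covariance. With $s_i=\operatorname{sign}w_i$ and $\theta_0=b+\sum_i(w_i\mathbb ES+s_i\mathbb EX)$,

$$x\diamond w+b=\theta_0+\sigma_X\cos\vartheta\sum_i\Big[\Big(s_i+\frac{\sigma_Sw_i}{\sigma_X\cos\vartheta}\Big)\phi_1(x_i)+vs_i\,\phi_2(x_i)\Big].$$

The pair of coefficients in the bracket ranges over the origin and two rays,

$$T=\{(0,0)\}\cup\{\pm(p,v):p>1\}.$$

Let $\mathcal K$ be the cone $\bigcup_{a>0}(aT)^d$. The patterns are stored exactly when some $\theta_0\in\mathbb R$ and $\theta\in\mathcal K$ have positive *margins*:

$$y_\mu\Big(\theta_0+\sum_i\langle\phi(x_i^\mu),\theta_i\rangle\Big)>0\quad\text{for all }\mu.\tag{2}$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $t_\pm=\max(\pm t,0)$. Scalar operations on vectors act coordinatewise. For a unit vector $e$, $P_e$ is the projection onto $e^\perp$. "W.h.p." means with probability tending to one as $d\to\infty$.

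We use two published results.

**Gordon's inequality** [23]. Let $\mathcal A,\mathcal B$ be compact subsets of Euclidean spaces, let $\Lambda$ be continuous, and let $\Gamma,z,h$ have independent standard Gaussian entries. For every real $t$,

$$\mathbb P\Big(\min_{a\in\mathcal A}\max_{b\in\mathcal B}\{\langle b,\Gamma a\rangle+\Lambda(a,b)\}<t\Big)\le2\,\mathbb P\Big(\min_{a\in\mathcal A}\max_{b\in\mathcal B}\{\|a\|\langle z,b\rangle+\|b\|\langle h,a\rangle+\Lambda(a,b)\}\le t\Big).$$

**Singular values** [24]. Fill an $n\times d$ matrix with independent copies of a centered variable of variance one and finite fourth moment, and divide by $\sqrt d$. If $n/d\to\alpha$, its norm tends to $1+\sqrt\alpha$ in probability. If $\alpha=1$, the empirical law of its singular values tends to $\mathsf q(d\sigma)=\pi^{-1}\sqrt{4-\sigma^2}\,d\sigma$ on $[0,2]$.

We also need the following form of the argument in [19].

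**Lemma 3.1.** *Let $A$ be a family of $O(d^2)$ independent vectors in $\mathbb R^2$ with mean zero, identity covariance and third moments $O(1)$. Let $G$ be its standard Gaussian counterpart. Let $F=\min_{q\in Q}L_q$, where $\log|Q|=O(d\log d)$. Suppose that, for $j=1,2,3$, the $j$th derivatives of $L_q$ in any one vector of the family are $O(d^{-0.4j})$. Then, for every smooth $\Psi$ with bounded derivatives,*

$$\mathbb E\Psi(F(A)/d)-\mathbb E\Psi(F(G)/d)\to0,$$

*uniformly given the implied constants.*

*Proof.* Put $\beta=\log^2d$ and $F_\beta=-\beta^{-1}\log\sum_qe^{-\beta L_q}$. Then $|F-F_\beta|=O(d/\log d)$. The $j$th derivatives of $F_\beta$ in one vector are $O(\beta^{j-1}d^{-0.4j})$, so the third derivatives of $\Psi(F_\beta/d)$ are $O(\beta^2d^{-2.2})$. Replace the vectors by Gaussians one at a time. Taylor terms up to order two have equal expectations, so the total error is $O(\beta^2d^{-0.2})$. ∎

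## 4. Storage Capacity of the Additive Neuron

Let $\alpha_-$ be the supremum of those $\alpha$ for which $\lfloor\alpha d\rfloor$ patterns are stored w.h.p. Let $\alpha_+$ be the infimum of those for which w.h.p. they are not stored.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for every input law as above,*

$$2+c\,\vartheta^3\le\alpha_-\le\alpha_+\le2+C\,\vartheta^3 .$$

The two bounds are Propositions 4.2 and 4.7.

### 4.1. Training Beyond Cover's Bound

The rule has positive parameters $\delta,\eta,\tau$, with $\delta<1$. In this subsection and the next, the neuron has $d+k$ inputs, where $k/d\to\eta$, and there are $n=\lfloor(2+\delta^3)d\rfloor$ patterns. From the first $d$ inputs, form the $n\times d$ matrices

$$U_{\mu i}=y_\mu\phi_1(x_i^\mu)/\sqrt d,\qquad V_{\mu i}=y_\mu\phi_2(x_i^\mu)/\sqrt d .$$

Let $U_0$ consist of the first $2d$ rows of $U$. Define

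$$c_1^2=\int\frac{\sigma^2\,\mathsf q(d\sigma)}{(\sigma^2+\tau)^2},\qquad c_2^2=\int\frac{\tau^2\,\mathsf q(d\sigma)}{(\sigma^2+\tau)^2}.$$

By monotone convergence, $c_1\to\infty$ as $\tau\to0$.

- **Step 1: train a classical neuron on the signs.** Draw a standard Gaussian $r\in\mathbb R^{2d}$. Let $p^0$ minimize $\|(r-U_0p)_+\|^2+\tau\|p\|^2$. Let $\lambda=(r-U_0p^0)_+$, padded with zeros to length $n$.
- **Step 2: choose the hyperoctant.** Put $t=p^0+\delta(c_1/c_2)V^{\mathsf T}\lambda$. For $i\le d$, let $s_i=1$ if $t_i\ge0$ and $s_i=-1$ otherwise. The last $k$ weights get the sign $+1$.
- **Step 3: solve a linear program.** Find $w$ with these signs, and $b$, that store all the patterns. By (1), the inequalities are linear.

The idea is that about $\delta d$ coordinates of $p^0$ are small enough for their signs to be reset at a cost of order $\delta^3$. Step 2 sets them to help the patterns that Step 1 found hardest. The benefit can be of order $v\delta^2$, which wins when $\delta$ is a small multiple of $\vartheta$.

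### 4.2. Existence of a Solution in the Chosen Hyperoctant

**Proposition 4.2.** *There is an absolute $\delta_0>0$ with the following property. Put $\delta=\delta_0\vartheta/2$. For suitable $\eta,\tau$, depending only on the law of $X$, Step 3 succeeds w.h.p., and $\lim n/(d+k)>2+\delta^3/2$.*

We first prove four lemmas. The first two concern the *Gaussian model*, in which Steps 1 and 2 are run on matrices $U,V$ with independent $N(0,1/d)$ entries. The original setting is the *data model*. In both models the event $\mathcal O=\{\|U\|,\|V\|\le3\}$ holds w.h.p.

**Lemma 4.3.** *In the Gaussian model, the support $I$ of $\lambda$ is a uniform random subset of $\{1,\dots,2d\}$. Condition on any value of $I$ with $||I|-d|\le d^{2/3}$. Then $\|p^0\|/\sqrt d\to c_1$ and $\|\lambda\|/\sqrt d\to c_2$ in probability. On an enlarged probability space there are independent standard Gaussian $g\in\mathbb R^d$, $\zeta\in\mathbb R^n$ and $G\in\mathbb R^{n\times d}$ such that*

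$$e:=\frac{p^0}{\|p^0\|}=\frac g{\|g\|},\qquad l:=\frac\lambda{\|\lambda\|}=\frac{|\zeta_I|}{\|\zeta_I\|},\qquad U=\frac{\xi e^{\mathsf T}+P_lGP_e}{\sqrt d}+E,$$

*with $\|E\|\le5/c_1$ w.h.p. Here $\zeta_I$ is $\zeta$ set to zero off $I$. The entry $\xi_\mu$ is $0$ on $I$, is $|\zeta_\mu|$ for the other $\mu\le2d$, and is $\zeta_\mu$ for $\mu>2d$.*

*Proof.* For a fixed set $I$, put

$$p^I=(U_I^{\mathsf T}U_I+\tau)^{-1}U_I^{\mathsf T}r_I,\qquad \varrho=r-U_0p^I.$$

Almost surely $\varrho$ has no zero entry. By the optimality equation $U^{\mathsf T}\lambda=\tau p^0$, the support of $\lambda$ is $I$ exactly when $\varrho$ is positive on $I$ and negative elsewhere. In that case $p^0=p^I$.

Negating a row $(U_\mu,r_\mu)$ preserves the law, fixes $p^I$, and negates only the entry $\varrho_\mu$. So this event has probability $2^{-2d}$. Moreover, we can sample the conditional law by drawing an unconditioned $(U,r)$ and negating the rows whose residuals have the wrong sign. We analyze that sample.

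*Rows in $I$.* The limits $\|p^I\|/\sqrt d\to c_1$ and $\|\varrho_I\|/\sqrt d\to c_2$ follow from the singular value decomposition of $U_I$, since $r_I$ is an independent Gaussian vector. Let $e=p^I/\|p^I\|$ and $l'=\varrho_I/\|\varrho_I\|$. We have

$$\|U_Ip^I\|\le\|r_I\|,\qquad U_I^{\mathsf T}\varrho_I=\tau p^I,\qquad \tau\|p^I\|^2=\langle\varrho_I,U_Ip^I\rangle\le\|\varrho_I\|\,\|r_I\| .$$

Hence $\|U_Ie\|$ and $\|U_I^{\mathsf T}l'\|$ are at most $\|r_I\|/\|p^I\|$, which tends to $1/c_1$. So $U_I$ is within $2/c_1+o(1)$ of $B=P_{l'}U_IP_e$.

The construction commutes with rotations on either side of $U_I$. Thus $e$ and $l'$ are independent and uniform. Given them, the law of $B:e^\perp\to l'^\perp$ is invariant under orthogonal maps of both spaces.

The matrix $B$ differs from $U_I$ by rank at most two, and $\|B\|\le\|U_I\|$. Its ordered singular values are therefore uniformly within $o(1)$ of the quantiles of $\mathsf q$. The same holds for an independent matrix of the same shape with $N(0,1/d)$ entries. Give $B$ the singular values of that matrix, keeping its singular vectors. This moves $B$ by $o(1)$ in norm and makes it conditionally Gaussian.

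The result can be written as $P_{l'}G_IP_e/\sqrt d$, with $G_I$ independent of $(e,l')$. Multiplying $e$ and $l'$ by independent chi variables gives $g$ and $\zeta_I$. The row negations depend only on $l'$. They turn $l'$ into $|l'|$ and leave $G_I$ an independent Gaussian matrix.

*Other rows.* Write $\sqrt d\,U_\mu=\zeta_\mu e^{\mathsf T}+G_\mu P_e$, with $(\zeta_\mu,G_\mu)$ standard Gaussian and independent of everything above. For $\mu\le2d$, the decision to negate depends only on $(\zeta_\mu,r_\mu,\|p^I\|)$, so it preserves the law and independence of $G_\mu$. The new coefficient $\zeta'_\mu=\pm\zeta_\mu$ satisfies $\zeta'_\mu\|p^I\|/\sqrt d>-|r_\mu|$. It therefore differs from $|\zeta_\mu|$ by at most $2|r_\mu|\sqrt d/\|p^I\|$. These differences add at most $2/c_1+o(1)$ to $\|E\|$. ∎

**Lemma 4.4.** *There are absolute constants $K\ge1$ and $0<\delta_0\le1/(2K^2)$ as follows. Let $0<\delta\le\delta_0$ and $\gamma=K\delta^2$. There are $M,\kappa>0$, independent of $\tau$, such that in the Gaussian model w.h.p. some $p$ satisfies*

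$$\delta\le s_ip_i\le M\quad(i\le d),\qquad \|(2\kappa-Up-\gamma Vs)_+\|\le6M\sqrt d/c_1 .\tag{3}$$

*Proof.* Condition on $I$ as in Lemma 4.3. Since $V$ is independent of Step 1, we have $\sqrt d\,V=lh^{\mathsf T}+P_lH$, with $h,H$ standard Gaussian and independent of each other and of $g,\zeta,G$. Step 2 gives

$$t=(c_1+o(1))\,g+(c_1+o(1))\,\delta h.\tag{4}$$

So $s$ differs from $\operatorname{sign}(g+\delta h)$ in $o(d)$ places. Negating $s_i$ and $p_i$ in those places changes $Up+\gamma Vs$ by $o(\sqrt d)$. It suffices to prove (3) for $s=\operatorname{sign}(g+\delta h)$, with 5 in place of 6.

*Reduction by Gordon's inequality.* Condition on $g,h,\zeta$. Let $\mathcal C$ be the polytope of pairs $(p,f)\in\mathbb R^d\times\mathbb R^n$ with

$$\delta\le s_ip_i\le M,\qquad 2\kappa\le f_\mu\le d,\qquad \langle l,f\rangle\le\gamma\langle h,s\rangle/\sqrt d .$$

For such a pair, put

$$u=(P_ep,\gamma s)/\sqrt d,\qquad m=P_lf-\langle e,p\rangle\,\xi/\sqrt d .$$

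Note that $\xi\perp l$. The map $\Gamma=P_l[\,G\ \ H\,]$ from $e^\perp\oplus\mathbb R^d$ to $l^\perp$ is standard Gaussian. If $\Gamma u=m$, then

$$(U-E)p+\gamma Vs=f+\big(\gamma\langle h,s\rangle/\sqrt d-\langle l,f\rangle\big)\,l\ge2\kappa .$$

Since $\|Ep\|\le5M\sqrt d/c_1$ w.h.p., this gives the claim.

If no pair satisfies $\Gamma u=m$, then by convexity some unit vector $\nu\in l^\perp$ has $\max_{\mathcal C}\langle\nu,\Gamma u-m\rangle<0$. We apply Gordon's inequality in the variables $\nu$ and $u$. The remaining maximum of $-\langle\nu,m\rangle$ is continuous in $(\nu,u)$, because $\mathcal C$ is a polytope. It is therefore enough to find, w.h.p., a pair in $\mathcal C$ with

$$\big\|m-\|u\|P_lz\big\|<\langle(g',g''),u\rangle .\tag{5}$$

Here $g',g'',z$ are new standard Gaussian vectors, on which the pair may depend.

*Choice of $p$.* For the moment take $M=\infty$ and $\kappa=0$. Expectations below refer to a single coordinate. Let

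$$p=s\max\{s(g+\delta g'),\delta\}=g+\delta g'+\Delta .$$

Since $s(g+\delta g')\ge|g|-2\delta|h|-\delta|g'|$, we have

$$|\Delta|\le\big(\delta(1+2|h|+|g'|)-|g|\big)_+ .$$

Integrating over $g$ gives $\mathbb E\Delta^2=O(\delta^3)$. Define

$$\beta=\mathbb E\,gp,\qquad \omega=\mathbb E\,g'p,\qquad \rho^2=\mathbb Ep^2-\beta^2+\gamma^2 .$$

The number $\mathbb Ep^2-\beta^2-\omega^2$ is the squared $L^2$ distance from $p$ to the span of $g$ and $g'$. Also $\gamma^2\le\delta^3$. Thus

$$0\le\rho^2-\omega^2\le\mathbb E\Delta^2+\gamma^2=O(\delta^3),$$

with a constant independent of $K$. By Cauchy–Schwarz, $\beta=1+O(\delta^{3/2})$ and $\omega=\delta+O(\delta^{3/2})$. For small $\delta_0$ we get $\beta\in[1/2,2]$ and $\omega,\rho\in[\delta/2,2\delta]$.

*Choice of $f$.* Let

$$f_\mu=\begin{cases}\rho\,(z_\mu)_+\,\mathbf 1\{|\zeta_\mu|\le\sqrt K\delta\},&\mu\in I,\\ (\beta\xi_\mu+\rho z_\mu)_+,&\mu\notin I.\end{cases}$$

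Applying the law of large numbers to the three groups of rows,

$$\frac{\|f-\beta\xi-\rho z\|^2}{d}\to\rho^2\Big(1-\tfrac12\mathbb P(|\zeta|\le\sqrt K\delta)\Big)+\mathbb E(\beta|\zeta|+\rho z)_-^2+\delta^3\,\mathbb E(\beta\zeta+\rho z)_-^2 .$$

The probability is at least $\sqrt K\delta/2$. The second term is at most $\rho^3\mathbb E|z|^3/(3\beta)$, and the third is $O(\delta^3)$. So, for an absolute $C_1$ and a large enough absolute $K$,

$$\lim\frac{\|f-\beta\xi-\rho z\|^2}{d}\le\omega^2+C_1\delta^3-\frac{\sqrt K}{16}\delta^3<\omega^2 .\tag{6}$$

The last constraint of $\mathcal C$ also holds strictly in the limit:

$$\lim\frac{\langle l,f\rangle}{\sqrt d}=\rho\,\mathbb Ez_+\;\mathbb E\big[|\zeta|;\,|\zeta|\le\sqrt K\delta\big]\le\frac{K\delta^3}{\pi}<\gamma\sqrt{\frac2\pi}\frac{\delta}{\sqrt{1+\delta^2}}=\lim\frac{\gamma\langle h,s\rangle}{d}.\tag{7}$$

Now replace $p$ by $s\min(|p|,M)$, recompute $\beta,\omega,\rho,f$, and add $2\kappa$ to $f$. By dominated convergence, the outer inequalities in (6) and (7) stay strict for large $M$ and small $\kappa$, depending only on $\delta$. Thus $(p,f)\in\mathcal C$ w.h.p. Finally,

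$$\langle e,p\rangle/\sqrt d\to\beta,\qquad \|u\|\to\rho,\qquad \langle(g',g''),u\rangle/\sqrt d\to\omega>0 .$$

Since $P_l$ is a contraction that fixes $\xi$, (6) gives (5). ∎

**Lemma 4.5.** *Lemma 4.4 holds in the data model, with 21 in place of 6.*

*Proof.* A *program* is a fixed finite sequence $q_1,\dots,q_N$ of vectors in $\mathbb R^n$ or $\mathbb R^d$, built as follows. Each $q_j$ results from applying coordinatewise a fixed bounded smooth function $\varphi_j$ with bounded derivatives. Its arguments are the vectors of the right length among $r$ (padded with zeros), the earlier $q_i$, and their products with $U,V,U^{\mathsf T},V^{\mathsf T}$. Coordinatewise functions may differ between the first $2d$ rows and the rest.

Call a vector $q=q(U,V,r)$ *tame* if, for every $\varepsilon>0$, some program satisfies

$$\limsup_{d\to\infty}\mathbb P\big(\|q-q_N\|>\varepsilon\sqrt d\big)\le\varepsilon\quad\text{in both models.}$$

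The vector $r$ is tame. Coordinatewise Lipschitz functions of tame vectors are tame, by smooth approximation. So are limits of tame vectors in the displayed sense. We make three further observations.

*Observation 1: multiplication by $U,V,U^{\mathsf T}$ or $V^{\mathsf T}$ preserves tameness.*

Fix a program, and use primes for the result of setting row $\mu$ of $U$ and $V$ to zero. On $\mathcal O$, induction gives $\|q_j-q_j'\|=O(1)$. Indeed, $(U-U')^{\mathsf T}q_i$ has norm $O(1)$, while $(U-U')q_i$ affects a single coordinate of a bounded function. The same holds for $V$.

Hence $(Uq_N)_\mu=\langle U_\mu,q_N'\rangle+O(1)$ on $\mathcal O$. Given the labels, $q'_N$ is independent of row $\mu$ and has bounded entries. Therefore $\mathbb E[(Uq_N)_\mu^4;\mathcal O]=O(1)$. Smoothly truncating $Uq_N$ at a high level gives a new program step with arbitrarily small mean square error per coordinate on $\mathcal O$. The argument for $V$ is identical, and for the transposes we use columns.

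*Observation 2: if $q$ is tame and $\|q\|\le\varepsilon\sqrt d$ w.h.p. in the Gaussian model, then $\|q\|\le3\varepsilon\sqrt d$ w.h.p. in the data model.*

Take a program that approximates $q$ to accuracy $\varepsilon'\ll\varepsilon$. For arbitrary vectors $\tilde q_1,\dots,\tilde q_N$, let $D_j$ be $\tilde q_j$ minus the result of applying step $j$ to the earlier $\tilde q_i$. On $\mathcal O$, induction gives $\|q_N-\tilde q_N\|^2\le C_0\sum_j\|D_j\|^2$ for a constant $C_0$. Put

$$F=\min_{\tilde q}\Big\{\|\tilde q_N\|^2+C_0\sum_j\|D_j\|^2\Big\}.$$

The coordinates of $\tilde q$ run over a grid of mesh $1/d$ in a fixed interval containing the ranges of all the $\varphi_j$. On $\mathcal O$,

$$\tfrac12\|q_N\|^2\le F\le\|q_N\|^2+O(1),$$

where the upper bound comes from rounding the true program.

For fixed $\tilde q$, the pair $\sqrt d\,(U_{\mu i},V_{\mu i})$ affects $O(1)$ bounded summands, with $j$th derivatives $O(d^{-j/2})$. So Lemma 3.1 applies conditionally on $r$ and the labels. In the Gaussian model, $F\le\frac32\varepsilon^2d$ with probability at least $1-\varepsilon'-o(1)$. Hence in the data model $F\le2\varepsilon^2d$ with the same bound on the probability. It follows that $\|q\|\le3\varepsilon\sqrt d$ with probability at least $1-2\varepsilon'-o(1)$. Let $\varepsilon'\to0$.

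*Observation 3: $s$ is tame.*

On $\mathcal O$, the objective of Step 1 is strongly convex with Lipschitz gradient, with constants independent of $d$. Also $\|p^0\|\le\|r\|/\sqrt\tau$. Gradient descent from zero converges geometrically through tame iterates, so $p^0$, $\lambda$ and $t$ are tame.

By (4), the tame vector $(1-|t|/\varepsilon)_+$ has norm $O(\sqrt{\varepsilon d})$ w.h.p. in the Gaussian model. By Observation 2, this holds in both models. That vector is the coordinatewise distance between $s$ and $t/\varepsilon$ clipped to $[-1,1]$. So $s$ is a limit of tame vectors.

To finish, minimize $\|(2\kappa-Up-\gamma Vs)_+\|^2$ over the box in (3) by projected gradient descent, starting at $\delta s$. The projection is a coordinatewise Lipschitz function of $(s_i,p_i)$, once it is interpolated linearly between $s_i=\pm1$. So every iterate and its residual are tame.

On $\mathcal O$, the objective after $j$ steps is within $O(M^2d/j)$ of its minimum. For a large fixed $j$, Lemma 4.4 bounds the norm of the Gaussian residual by $7M\sqrt d/c_1$ w.h.p. Observation 2 completes the proof. ∎

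The last $k$ weights remove the remaining errors.

**Lemma 4.6.** *Let $B$ be the $n\times k$ matrix with entries $y_\mu\phi_1(x^\mu_{d+j})$. If $\eta$ is small enough, depending on the law of $X$, the following holds w.h.p. For every $f$ with $\|(\kappa-f)_+\|\le\kappa\eta^{3/4}\sqrt d$, there is $u\ge0$ with $f+Bu>0$.*

*Proof.* If there is no such $u$, separation gives a unit vector $\nu\ge0$ with $B^{\mathsf T}\nu\le0$ and $\langle\nu,f\rangle\le0$. Then $\kappa\|\nu\|_1\le\langle\nu,\kappa-f\rangle$, so $\|\nu\|_1\le\eta^{3/4}\sqrt d$. It suffices to show that w.h.p.

$$Z(\nu)=\sum_{j=1}^k\min\{\langle B_j,\nu\rangle_+,1\}$$

is positive for all unit vectors satisfying this $\ell_1$ bound.

Condition on the labels. The entries of $B$ are independent, bounded and centered, with variance one. Thus $\langle B_j,\nu\rangle$ is centered, with variance one and bounded fourth moment. The Hölder and Paley–Zygmund inequalities give $\mathbb EZ(\nu)\ge c_0k$, where $c_0>0$ depends only on the law of $X$.

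Let $Y=k^{-1/2}\sum_j\epsilon_jB_j$, with independent fair signs $\epsilon_j$. We have

$$|\langle Y,\nu\rangle|\le\eta^{-1/8}\|\nu\|_1+\|(|Y|-\eta^{-1/8})_+\| .$$

Since $\mathbb EY_\mu^{12}=O(1)$, the supremum of this over our set has expectation $O(\eta^{5/8}\sqrt d)$. Symmetrization and contraction give

$$\mathbb E\sup_\nu|Z(\nu)-\mathbb EZ(\nu)|=O(\eta^{5/8}\sqrt{kd})=O(\eta^{1/8}k).$$

For small $\eta$ this is below $c_0k/2$. Changing one column changes the supremum by at most one, so McDiarmid's inequality finishes the proof. ∎

*Proof of Proposition 4.2.* Take $\gamma,M,\kappa$ from Lemma 4.4. Give each of the last $k$ inputs the provisional coefficients $(\delta,\gamma)$. Their contributions $m_\mu$ to the margins, divided by $\sqrt d$, are independent and satisfy $\mathbb Em_\mu^4\le3\eta^2$ for large $d$. Since $(|m_\mu|-\kappa)_+^2\le m_\mu^4/\kappa^2$, Chebyshev's inequality gives

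$$\|(|m|-\kappa)_+\|\le4\eta\sqrt d/\kappa\quad\text{w.h.p.}$$

Choose $\eta\le\delta^3/6$ so small that Lemma 4.6 applies and $4\eta/\kappa\le\kappa\eta^{3/4}/2$. Then choose $\tau$ so small that $21M/c_1\le\kappa\eta^{3/4}/2$. With $p$ from Lemma 4.5, the vector $f=Up+\gamma Vs+m$ satisfies

$$\|(\kappa-f)_+\|\le\|(2\kappa-Up-\gamma Vs)_+\|+\|(|m|-\kappa)_+\|\le\kappa\eta^{3/4}\sqrt d .$$

By Lemma 4.6, increasing the first coefficients of the last $k$ inputs makes every margin positive.

We now have a solution of (2) with $\theta_0=0$, $\theta_i=(p_i,\gamma s_i)$ and $s_ip_i\ge\delta$ for all $i\le d+k$. Since $K\delta\le\vartheta/2<v$, the number $a=\gamma/v$ is less than $\delta$. So every $\theta_i$ lies in $aT$, and the corresponding weights have the signs chosen in Step 2. Finally, $n/(d+k)\to(2+\delta^3)/(1+\eta)>2+\delta^3/2$. ∎

### 4.3. A Matching Upper Bound

We return to $d$ inputs. For $z\in\mathbb R^2$, let

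$$\psi_a(z)=\|z\|^2-\operatorname{dist}(z,aT)^2,\qquad W=\sup_{a>0}\mathbb E\,\psi_a(g,h),$$

where $g,h$ are independent standard Gaussians.

**Proposition 4.7.** *We have $\alpha_+\le2W\le2+C\vartheta^3$, with $C$ absolute.*

Two lemmas precede the proof.

**Lemma 4.8.** *We have $W\le1+O(\vartheta^3)$, with an absolute constant.*

*Proof.* Since $W\le2$, we may assume $\vartheta\le\pi/4$. Then $v\le\min(1,2\vartheta)$. By symmetry we may replace $g$ by $|g|$, whose density is at most one. With $D_0=g^2$ and $D_{\pm1}=(a\mp g)_+^2$,

$$\psi_a(g,h)=g^2+\max_{s\in\{0,\pm1\}}\big(2avsh-a^2v^2s^2-D_s\big).$$

Let $s_0=\mathbf 1\{g\ge a/2\}$. We have $D_{-1}\ge\max(D_0,D_1)$, and $D_s-D_{s_0}\ge|D_1-D_0|\ge2a|g-a/2|$ for $s\ne s_0$. Hence

$$\psi_a(g,h)-g^2\le2avs_0h-D_{s_0}+2a\big(2v|h|-|g-a/2|\big)_+ .$$

The first term has mean zero. Also $\mathbb ED_{s_0}\ge\mathbb E[g^2;\,g<a/2]\ge c'\min(a,1)^3$ for an absolute $c'>0$.

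For $a\le1$, integration over $g$ bounds the mean of the last term by $8av^2$. So $\mathbb E\psi_a-1\le8av^2-c'a^3\le O(v^3)$.

For $a\ge1$, the last term vanishes unless $a\le2g+4v|h|$, so its mean is at most $8v+16v^2\le24v$. Thus $\mathbb E\psi_a-1\le24v-c'$. This is negative for $v<c'/24$, and is $O(v^3)$ otherwise. ∎

**Lemma 4.9.** *For a standard Gaussian $h\in(\mathbb R^2)^d$, let*

$$\mathcal W(h)=\sup\{\langle h,\theta\rangle:\theta\in\mathcal K,\ \|\theta\|\le1\}.$$

*For every $\varepsilon>0$, the probability that $\mathcal W(h)>(\sqrt W+\varepsilon)\sqrt d$ is exponentially small in $d$.*

*Proof.* Since $\mathcal K$ is a cone,

$$\mathcal W(h)^2=\sup_{\theta\in\mathcal K}\big(2\langle h,\theta\rangle-\|\theta\|^2\big)=\sup_{a>0}\sum_i\psi_a(h_i).$$

The function $\psi_a(z)$ extends continuously to $a\in[0,\infty]$ and lies between $0$ and $\|z\|^2$. The uniform law of large numbers gives $\mathcal W^2/d\to W$. As $\mathcal W$ is 1-Lipschitz, Gaussian concentration gives the claim. ∎

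*Proof of Proposition 4.7.* Let $n=\lfloor\alpha d\rfloor$ with $\alpha>2W$. Round each coordinate of each unit vector of $\mathbb R\times\mathcal K$ toward zero, to a multiple of $d^{-3}$. This moves the vector by at most $2d^{-5/2}$ and leaves $e^{O(d\log d)}$ vectors. By Markov's inequality, w.h.p. all feature vectors $(1,\phi(x_1^\mu),\dots,\phi(x_d^\mu))$ have norm at most $d^{3/2}$. A solution of (2) then gives a rounded vector with all margins at least $-2/d$.

Split a rounded vector into a *head* $u$ and a *tail* $\theta'$. The head consists of $\theta_0$ and the blocks $\theta_i$ of norm greater than $d^{-0.4}$. It has at most $d^{0.8}$ such blocks, so there are $e^{o(d)}$ heads.

Fix a head $u$, and let $Q$ be its set of tails. Every tail in $Q$ has norm $\rho+O(1/d)$, where $\rho^2=1-\|u\|^2$. The contributions $m_\mu$ of the head to the margins are independent and symmetric, with variance $\|u\|^2$ and fourth moment bounded uniformly in $u$.

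First replace the signed features $y_\mu\phi(x_i^\mu)$ outside the head by an independent standard Gaussian matrix $G$. For a set $R$ of at least $(1-\varepsilon)n$ rows, consider

$$\min_{\theta'\in Q}\big\|(m_R+G_R\theta')_-\big\|=\min_{\theta'\in Q}\ \max_{\nu\ge0,\,\|\nu\|\le1}\langle\nu,-m_R-G_R\theta'\rangle .\tag{8}$$

Setting blocks to zero preserves $\mathcal K$. So, up to the signs of $z$ and $h$, the auxiliary quantity in Gordon's inequality is at least

$$\|(m_R+\rho z)_-\|-\mathcal W(h)-O\big((\|z\|+\|h\|)/d\big).$$

The variables $(m_\mu+\rho z_\mu)_-^2$ are independent and nonnegative, with mean $1/2$ and bounded second moment. Their average therefore has an exponentially small lower tail. Now use $\alpha/2>W$ and Lemma 4.9. For large $d$, (8) is at least $c''\sqrt n$ with probability at least $1-e^{-c''n}$. The constant $c''>0$ does not depend on $u$, on $R$, or on sufficiently small $\varepsilon$.

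Fix $\varepsilon<c''$ so small that there are at most $e^{c''n/2}$ sets $R$. By a union bound, w.h.p. every tail leaves more than $\varepsilon n$ margins below $-\varepsilon$. Otherwise, deleting those rows would make (8) at most $\varepsilon\sqrt n$.

Let $\ell:\mathbb R\to[0,1]$ be smooth, equal to one below $-\varepsilon$ and to zero above $-\varepsilon/2$. Let $F_u$ be the minimum over $Q$ of the sum of $\ell$ over the $n$ margins. With Gaussian features, $\mathbb EF_u\ge(\varepsilon-o(1))n$. Lemma 3.1, applied conditionally on the labels and the head columns, gives $\mathbb EF_u\ge\varepsilon n/2$ for the true features, uniformly in $u$.

Changing one labelled pattern changes $F_u$ by at most one. So $\mathbb P(F_u=0)\le e^{-\varepsilon^2n/2}$, by McDiarmid's inequality. A union bound over the heads shows that w.h.p. no rounded vector has all margins at least $-2/d$. Thus $\alpha_+\le2W$, and Lemma 4.8 completes the proof. ∎

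### 4.4. Computational Cost and the Role of the Hyperoctants

Training consists of one strongly convex minimization, one matrix-vector product and one linear program. It uses multiplications, but the trained neuron uses none.

The hyperoctant has to be chosen from the data. Within one hyperoctant, the outputs are affine in the $d+1$ parameters, so at most $\sum_{j\le d+1}\binom nj$ labellings occur. For $n\ge(2+\varepsilon)d$, this is an exponentially small fraction of all labellings. Hence no list of $e^{o(d)}$ hyperoctants, chosen without seeing the labels, can exceed Cover's bound.

## 5. Examples

The table gives the angle for some common input laws. The additive neuron exceeds Cover's bound for all but the first.

| Input law | $\cos\vartheta$ | $\vartheta$ |
|---|---|---|
| Fair signs | $1$ | $0^\circ$ |
| Uniform on $[-1,1]$ | $\sqrt3/2$ | $30^\circ$ |
| Standard Gaussian | $\sqrt{2/\pi}$ | $37.1^\circ$ |
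| Centered Laplace | $1/\sqrt2$ | $45^\circ$ |
| ReLU of a standard Gaussian | $1/\sqrt{\pi-1}$ | $46.9^\circ$ |

On designed inputs, the sign and the value of a weight can each store a label. Recall that the classical neuron has VC dimension $d+1$.

**Proposition 5.1.** *The VC dimension of the additive neuron lies between $2d-2\lceil\log_2d\rceil$ and $2d+1$.*

*Proof.* The upper bound holds because the output is affine in $(x,\operatorname{sign}x)$.

For the lower bound, let $k=\lceil\log_2d\rceil$ and $N=d-k$. For $0\le i,j<N$, put $\sigma_{ji}=\operatorname{sign}(j-i+\frac12)$. Define $2N$ points $x^{j,\pm}$ whose first $N$ coordinates are

$$x_i^{j,\pm}=10(j-i)+5-3\sigma_{ji}\pm\mathbf 1\{i=j\}.$$

This coordinate has sign $\sigma_{ji}$. The last $k$ coordinates are the binary digits of $j$, each divided by two.

Given labels $y_{j,\pm}$, set

$$s_j=y_{j,+},\qquad t_j=y_{j,+}+y_{j,-},\qquad p_j=\frac{t_j-t_{j-1}}2,\qquad w_j=p_j+3s_j,$$

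with $t_{-1}=0$. Since $|p_j|\le2$, the weight $w_j$ has sign $s_j$. The first $N$ coordinates contribute

$$\sum_i\sigma_{ji}p_i\pm s_j+\sum_i\big(10(j-i)+5\big)s_i=t_j\pm s_j+10j\sum_is_i+b_0,$$

where $b_0$ does not depend on the point.

For an integer $q$, the weight $q-\frac12\operatorname{sign}q$ contributes $q$ on input $\frac12$ and zero on input $0$. So the last $k$ weights can cancel $10j\sum_is_i$, and the bias can cancel $b_0$. The remaining output $t_j\pm s_j$ has sign $y_{j,\pm}$. ∎

## 6. Conclusion

Replacing the inner product by the ef-operator increases the storage capacity of a neuron whenever the input is not an affine function of its sign. For independent inputs, the gain over Cover's bound has order exactly $\vartheta^3$ patterns per weight, and a gain of this order can be reached efficiently. The VC dimension asymptotically doubles.

The constant $c$ produced by our proof is very small, so the theorem establishes the sign and order of the gain and does not measure its practical size. We have not determined the exact capacity or proved that $\alpha_-=\alpha_+$. Both questions remain open, as does the capacity of multilayer additive networks.
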